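# Root-$n$ Representatives of Optimal Classification Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-sensitive binary classification, only the sign of the policy function is identified. Liu, Liu, Sasaki and Wan (2025) select a representative of the identified set with a surrogate loss and obtain Gaussian inference at a nonparametric rate. We ask whether some other representative can be estimated at the root-$n$ rate. No choice of loss achieves this. However, adding a fixed convex penalty gives a minimizer with exactly the optimal sign, whose sample analog satisfies a root-$n$ functional central limit theorem and can be bootstrapped. More generally, a pilot estimator with any rate can be converted into a root-$n$ Gaussian estimator of a representative. We determine the price exactly. Under Hölder smoothness $h$ in dimension $d$, a root-$n$ estimable representative can have size at least $\omega(t)$ wherever the signal is at least $t$ if and only if $\omega(t)=O\big(t^{1+d/(2h)}/\sqrt{\log(1/t)}\big)$. A uniform Gaussian limit is possible if and only if $O$ can be replaced by $o$. In the linear maximum score model, the threshold is $t^{3/2}/\sqrt{\log\log(1/t)}$.

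## 1 Introduction

Maximum score estimation (Manski, 1975), utility-based binary prediction (Elliott and Lieli, 2013) and treatment choice (Kitagawa and Tetenov, 2018) all use a policy function only through its sign. Their optimal policy functions therefore form an infinite-dimensional cone. Liu, Liu, Sasaki and Wan (2025), henceforth LLSW, single out one element of this cone with a strictly convex surrogate loss. They call it a *representative*, liken its selection to a normalization, and derive Gaussian uniform inference for it at a nonparametric rate.

This paper asks whether that rate belongs to the classification problem or to the normalization. Existing results suggest that the root-$n$ rate is out of reach. Even with a linear boundary, the maximum score estimator converges at the cube-root rate (Kim and Pollard, 1990), and the information for the coefficients is zero (Chamberlain, 1986).

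We show that the rate belongs to the normalization. There are three main results.

1. A multiscale convex penalty that does not depend on $n$ leaves the optimal sign intact at every point. The penalized estimator is root-$n$ Gaussian in the supremum norm, and the ordinary bootstrap is valid. Any positive degree of smoothness suffices, and there is no sieve dimension to undersmooth.
2. A general construction turns any pilot estimator into a root-$n$ Gaussian estimator of a representative. It covers treatment choice with an unknown and arbitrarily rough propensity score, and the maximum score model with rough heteroskedasticity.
3. A root-$n$ representative must be flat near the decision boundary. We give necessary and sufficient conditions on its flatness, including the logarithmic factors.

The mechanism is to add up votes from all resolutions. A resolution abstains where the signal is below its bias bound, so it never contributes the wrong sign. Its vote saturates where the signal is large, so it contributes no variance there. At each point only a bounded number of resolutions remain random, and each is weighted by the inverse of its noise level.

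This does not make decisions more accurate than minimax theory allows. The third result shows how the difficulty of the problem moves from the rate into the shape of the representative.

| Boundary | Paper | Target has the optimal sign | Rate | Gaussian |
|---|---|---|---|---|
| Linear | Kim and Pollard (1990) | Yes | $n^{-1/3}$ | No |
| Linear | Horowitz (1992); Chen, Gao and Wen (2025) | Yes | Nonparametric | Yes |
| Linear | Liu et al. (2026) | Under distributional restrictions | $n^{-1/2}$ | Yes |
| Nonparametric | LLSW | Yes | Nonparametric | Yes |
| Nonparametric | Hable (2012) | Not in general | $n^{-1/2}$ | Yes |
| Both | This paper | Yes | $n^{-1/2}$ | Yes |

*Table 1: Relation to the literature on inference for classification policies.*

Table 1 lists the two closest root-$n$ results. Liu et al. (2026) study a linear representative, and their primitive conditions are a single-index choice probability and a linear conditional mean restriction on the covariates. Hable (2012) proves a root-$n$ Gaussian limit for kernel classifiers with a fixed penalty. His target is a smoothed approximation that need not be an optimal classifier.

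Several ideas come from elsewhere. Our weighting of resolutions follows the multiscale methods of Dümbgen and Spokoiny (2001) and especially Castillo and Nickl (2014), who obtain root-$n$ limits for a density in a weak norm under the same logarithmic condition. We keep the supremum norm and change the target. Adding flat functions to prescribe a zero set goes back to Whitney (1934). The general construction uses subsample averaging (Hoeffding, 1948; Bühlmann and Yu, 2002), and Ramdas (2026) uses related polynomial functionals to study testability. The lower bounds start from the modulus-of-continuity principle of Donoho and Liu (1991). The distinction between $O$ and $o$ parallels the theory of weighted empirical processes (O'Reilly, 1974).

Section 2 gives the setup, and Section 3 shows what cannot work. Sections 4 and 5 develop the penalized representative. Section 6 presents the general construction and the sharp thresholds. Section 7 concludes, and the appendix contains the proofs.

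## 2 Setup and Examples

Let $W_i=(Z_i,X_i)$, $i\le n$, be i.i.d. with law $P\in\mathcal P$, where $X_i\in\mathcal X=[0,1]^d$. For nonnegative weights $\psi^\pm$, the problem is to minimize
$$\mathbb E\big[\psi^+\mathbf 1\{g(X)\ge0\}+\psi^-\mathbf 1\{g(X)<0\}\big].$$
Any function with the sign of $\mathbb E[\psi^--\psi^+\mid X=x]$ is optimal. We measure the signal by a continuous *index* $\tau_P$ that has this sign.

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $d_{BL}$ for the bounded Lipschitz distance between laws on $C(\mathcal X)$.

**Definition 2.1:** A *representative* is a map $P\mapsto g_P\in C(\mathcal X)$, not depending on $n$, with $\operatorname{sign}g_P(x)=\operatorname{sign}\tau_P(x)$ for all $x$ and $P$. Its *separation* is
$$\omega_g(t)=\inf\{|g_P(x)|:\ P\in\mathcal P,\ |\tau_P(x)|\ge t\}.$$
It is *estimable at rate $a_n$* if, for some estimator $\widehat g\in C(\mathcal X)$, some constant $C$ and all large $n$,
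$$\sup_{P}\mathbb P\big(\|\widehat g-g_P\|>Ca_n\big)\le1/8 .$$
It is *root-$n$ Gaussian* if, for some estimator and some uniformly tight family $\{\mathcal N_P\}$ of centered Gaussian laws on $C(\mathcal X)$,
$$\sup_P d_{BL}\big(\mathcal L_P(\sqrt n(\widehat g-g_P)),\ \mathcal N_P\big)\to0 .$$

In the examples, $B\ge3$ is a constant and $X$ has a density with values in $[1/B,B]$. The Hölder ball $\Lambda^h(B)$ consists of functions whose derivatives up to order $\lceil h\rceil-1$ are bounded by $B$, with those of the top order $(h-\lceil h\rceil+1)$-Hölder with constant $B$.

### 2.1 Example I: Nonparametric Classification

We observe $X$ and weights $\psi^\pm\in[0,B]$. The index is $\tau_P(x)=\mathbb E[\psi^--\psi^+\mid X=x]$, and it belongs to $\Lambda^h(B)$. This covers nonparametric maximum score, where $\psi^+=1-Y$ and $\psi^-=Y$. It also covers bounded utilities, and randomized experiments with bounded outcomes. ▲

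### 2.2 Example II: Welfare Maximization with Unknown Nuisance Parameters

We observe $(Y,A,X)$ with an unconfounded binary treatment $A$ and $\mathbb E[Y^2\mid A,X]\le B$. The propensity score is an unknown measurable function with values in $[1/B,1-1/B]$. The outcome regressions $\mu(0,\cdot)$ and $\mu(1,\cdot)$ belong to $\Lambda^h(B)$, and $\tau_P=\mu(1,\cdot)-\mu(0,\cdot)$. ▲

### 2.3 Example III: Linear Maximum Score

The outcome $Y$ is binary and $\tau_P(x)=x_d-\gamma'(1,x_1,\dots,x_{d-1})$. The coefficient $\gamma$ ranges over the vectors with $\gamma'(1,u)\in[1/4,3/4]$ for all $u\in[0,1]^{d-1}$. We assume $\mathbb E[2Y-1\mid X=x]=a(x)\tau_P(x)$ for an unknown measurable $a\ge1/B$. ▲

For $f:\mathcal X\to[-1/2,1/2]$, let $Q_f$ be the law with $X$ uniform, $Y$ binary and $\mathbb E[2Y-1\mid X]=f(X)$. To place it in Example II, draw $A$ as an independent fair coin and take $(A-1/2)(2Y-1)$ as the outcome. The index is then $f$, and likelihood ratios are unchanged.

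## 3 Issues

**Proposition 1:** Consider Example I.

(i) No representative is estimable at a rate $o(n^{-1/2})$.

(ii) If $g_{Q_f}(x)=G(f(x))$ for some function $G$, then $g$ is not estimable at a rate $o(n^{-h/(2h+d)})$.

(iii) If Hölder smoothness is weakened to continuity, no representative is estimable at any rate $o(1)$.

Under $Q_f$, the representative of LLSW minimizes $(1-f(x))\phi(-u)+(1+f(x))\phi(u)$ over $u$ at each $x$. Part (ii) therefore applies to every surrogate loss $\phi$, however flat the resulting $G$ may be. A root-$n$ representative must pool information across covariate values while keeping the exact sign at each of them.

## 4 Representative Identification with a Fixed Penalty

**Assumption 4.1:** The model is Example I with known $B$ and known $h\le1$. The loss $\phi$ is convex and twice continuously differentiable, and is scaled so that $\phi'(0)=-1$.

Smoother models are covered because $\Lambda^h(B)\subset\Lambda^1(dB)$ for $h>1$.

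Fix a $C^2$ function $\zeta$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and is strictly increasing in between. Define
$$s(u)=\operatorname{sign}(u)\,\zeta(|u|/6),\qquad R(c)=\int_0^{|c|}s^{-1}(v)\,dv\quad(|c|\le1),$$
where $s^{-1}$ maps $(0,1)$ onto $(2,4)$. The function $R$ is strictly convex with a kink at zero, and $s(u)$ minimizes $R(c)-uc$ over $[-1,1]$.

For $j\ge1$, let $r_j=3^{-j}$ and $N_j=\lceil2(B/r_j)^{1/h}\rceil$. Let $\{\lambda_{jz}\}_z$ be the tensor-product linear B-splines on the regular grid of mesh $1/N_j$, indexed by the grid points $z$. They are nonnegative and sum to one, and $\tau_P$ varies by at most $r_j$ on the support of each. Set
$$M_j=j\,r_j^{-2-d/h},\qquad w_j=\epsilon_j/\sqrt{M_j},\qquad H=1+2B\max_{|u|\le1}\phi''(u).$$

**Assumption 4.2:** The sequence $\epsilon_j\in(0,1]$ decreases to zero, and $H\|s'\|\sum_jw_j/r_j\le1/4$.

Any sequence decreasing to zero satisfies this after multiplication by a small constant.

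For coefficients $c_{jz}\in[-1,1]$, let $g^c=\sum_jw_j\sum_zc_{jz}\lambda_{jz}$. The penalized surrogate risk is
$$L_P(c)=\mathbb E\Big[\psi^+\phi(-g^c(X))+\psi^-\phi(g^c(X))+\sum_jw_jr_j\sum_z\lambda_{jz}(X)R(c_{jz})\Big].\tag{4.1}$$

**Theorem 4.1 (Identification):** Under Assumptions 4.1 and 4.2, $L_P$ has a unique minimizer $c$. The function $g_P=g^c$ is a representative, and $\omega_g(9r_j)\ge w_j$ for every $j$.

The penalty thus changes the magnitude of the policy function without changing any decision.

## 5 Estimation and Inference for the Penalized Representative

### 5.1 Large Sample Theory

Let $P_n$ be the empirical law. The estimator is the sample analog $\widehat g=g_{P_n}$, with $c_{jz}=0$ whenever $\lambda_{jz}$ vanishes at all observations.

**Theorem 5.1:** Under Assumptions 4.1 and 4.2, $g_P$ is root-$n$ Gaussian with the estimator $\widehat g$.

For computation, define
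$$J_n=\max\{J:\ M_j\le n\epsilon_j\text{ for all }j\le J\}.\tag{5.1}$$
The proof shows that $\widehat g$ is the fixed point of an explicit contraction with modulus $1/4$. Dropping the levels above $J_n$ changes it by $o(n^{-1/2})$, and each iteration then takes $O(n\log n)$ operations.

### 5.2 Bootstrap Inference

Let $\widehat g^{\,*}$ be the estimator computed from $n$ draws from $P_n$. Let $\widehat{cv}$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\|\widehat g^{\,*}-\widehat g\|$. For a constant $\iota\ge0$, consider the band $\widehat g\pm(\widehat{cv}+\iota)/\sqrt n$.

**Theorem 5.2 (Uniform Inference):** Let Assumptions 4.1 and 4.2 hold.

(i) The conditional law of $\sqrt n(\widehat g^{\,*}-\widehat g)$ converges to $\mathcal N_P$ in $d_{BL}$, in probability and uniformly in $P$.

(ii) If $\iota>0$, the band covers $g_P$ with probability at least $1-\alpha-o(1)$, uniformly in $P$. If $\iota=0$, its coverage tends to $1-\alpha$ at every $P$ for which $\mathcal N_P$ is not a point mass.

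(iii) If $\sqrt n\,w_{j_n}\to\infty$, then with probability tending to one uniformly in $P$, the band excludes zero at every $x$ with $|\tau_P(x)|\ge9r_{j_n}$.

The constant $\iota$ plays the role of the uniformity factor in Andrews and Shi (2013).

**Remark 1:** With $\epsilon_j\propto1/\log(j+2)$, the band determines the decision wherever $|\tau_P(x)|\ge(\log\log n)(\log n/n)^{h/(2h+d)}$. This is the minimax uniform rate up to the factor $\log\log n$, which can be made to diverge more slowly by slowing the decay of $\epsilon_j$. By comparison, with the usual sieve approximation error $k^{-h/d}$, the rate conditions for the band of LLSW require $h>5d/2$. ▲

## 6 The Price of the Root-$n$ Rate

### 6.1 A Representative from Any Pilot Estimator

The model is now arbitrary. We keep $r_j=3^{-j}$, allow any regular grids for the splines $\lambda_{jz}$, and redefine $M_j$ and $w_j$ below.

**Assumption 6.1 (Pilot):** For each $j$ there is an estimator $\widetilde\tau_j$ that uses $m_j$ observations. For some $j_0$,
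$$\mathbb P\big(|\widetilde\tau_j(z)-\tau_P(x)|\ge r_j\big)\le1/4$$
whenever $j\ge j_0$, $P\in\mathcal P$ and $\lambda_{jz}(x)>0$.

This holds for suitable grids and sample sizes if $\{\tau_P\}$ is equicontinuous and can be estimated pointwise, uniformly in $x$ and $P$, at any rate. The construction does not use $j_0$.

Define
$$I^\pm_{jz}=\mathbf 1\{\pm\widetilde\tau_j(z)>2r_j\},\qquad p_j^\pm(x)=\sum_z\lambda_{jz}(x)\,\mathbb E I^\pm_{jz}.$$
Let $\widehat p_j^{\,\pm}$ replace $\mathbb EI^\pm_{jz}$ by the average of $I^\pm_{jz}$ over all ordered subsamples of size $m_j$.

Let $V_j\ge1$ bound the VC dimension of $\{I^+_{jz},I^-_{jz}\}_z$, and set $M_j=m_j(V_j+\log j)$. Choose positive nonincreasing weights $w_j$ with $\epsilon_j:=w_j\sqrt{M_j}\le1$, and define $J_n$ by (5.1). For $J\le\infty$, let
$$F_J(p)=\sum_{i=1}^J(w_i-w_{i+1})\prod_{j=i}^J\zeta(p_j).$$
The representative and its estimator are
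$$g_P=F_\infty(p^+)-F_\infty(p^-),\qquad\widehat g=F_{J_n}(\widehat p^{\,+})-F_{J_n}(\widehat p^{\,-}).$$
A level counts only if all finer levels agree with it.

**Theorem 6.1:** Under Assumption 6.1, $g_P$ is a representative with $\omega_g(3r_j)\ge w_j$ for $j\ge j_0$. It is root-$n$ estimable if $\sup_j\epsilon_j$ is below a universal constant. It is root-$n$ Gaussian if $\epsilon_j\to0$.

### 6.2 Sharp Thresholds

Define
$$\omega^*(t)=\frac{t^{1+d/(2h)}}{\sqrt{\log(1/t)}}\quad\text{in Examples I and II},\qquad\omega^*(t)=\frac{t^{3/2}}{\sqrt{\log\log(1/t)}}\quad\text{in Example III}.$$

**Theorem 6.2 (Sharp Thresholds):** Consider Example I or II with any $h>0$, or Example III. Let $\omega$ be positive and nondecreasing. In Example III, suppose also that $\omega(t)/t^{3/2}$ is nondecreasing near zero.

(i) A root-$n$ estimable representative with $\omega_g\ge\omega$ near zero exists if and only if $\omega(t)=O(\omega^*(t))$ as $t\downarrow0$.

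(ii) A root-$n$ Gaussian representative with $\omega_g\ge\omega$ near zero exists if and only if $\omega(t)=o(\omega^*(t))$. In that case, one representative and one estimator work for all $B$.

For $h\le1$, the penalized representative attains every separation allowed by (ii), up to a constant factor, because $w_j\asymp\epsilon_j\omega^*(r_j)$.

**Remark 2:** In Example II with $h<d/2$, even the value of treating everyone is not root-$n$ estimable (Robins et al., 2009). An entire optimal policy function nevertheless is. In Example III, the representative is nonlinear in $x$ and flat at the boundary, so it does not yield a root-$n$ estimator of $\gamma$. ▲

**Remark 3:** The iterated logarithm does not follow from known minimax rates, since the maximum score estimator locates the boundary at rate $n^{-1/3}$ with no logarithm. It arises because one representative must be accurate at many nested scales around the same boundary point. The proof perturbs all these scales at once. ▲

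### 6.3 A Single Decision in an Arbitrary Model

The last result explains the exponents. At a single point, the attainable sizes of a root-$n$ representative are exactly the inverse square roots of the attainable sample sizes for certifying the decision.

Fix $x$ and any model $\mathcal P$. Let $\sigma_P=\operatorname{sign}\tau_P(x)$, and let $N(P)\ge1$ be given for each $P$ with $\sigma_P\ne0$.

**Theorem 6.3:** The following are equivalent.

(a) There are rules $\widehat\sigma_n\in\{-1,0,1\}$ and a constant $C$ such that $\mathbb P(\widehat\sigma_n\notin\{0,\sigma_P\})\le1/8$ for all $n$ and $P$, and $\mathbb P(\widehat\sigma_n=\sigma_P)\ge3/4$ whenever $\sigma_P\ne0$ and $n\ge CN(P)$.

(b) There are numbers $g_P$ of sign $\sigma_P$, with $|g_P|\ge N(P)^{-1/2}$ when $\sigma_P\neq0$, together with estimators and a constant $C$ such that $\mathbb P(|\widehat g-g_P|>C/\sqrt n)\le1/8$ for all $n$ and $P$.

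## 7 Conclusion

The choice of representative does not affect the optimal decisions, but it determines the rate and the limit theory of the estimated policy function. Pointwise surrogate losses force a nonparametric rate. Other representatives admit root-$n$ Gaussian inference, and Theorem 6.2 states exactly how flat they must be.

The convex construction requires known constants and reaches the threshold only for $h\le1$. The general construction has neither restriction, but it is computationally heavier. We leave open whether a fixed convex penalty can reach the threshold for $h>1$. We have not examined finite-sample performance.

---

# Appendix

Constants $c$ and $C$ may change from line to line, and stochastic orders are uniform over the model. We call $e_{nK}$ *negligible* if $\lim_K\limsup_n\sup_P\mathbb P(\|e_{nK}\|>\varepsilon)=0$ for every $\varepsilon>0$. In both constructions, (5.1) gives
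$$J_n\to\infty,\qquad nw_{J_n+1}^2\le\epsilon_{J_n+1},\qquad\max_{j\le J_n}M_j/n\le\sup_j\epsilon_j,\tag{A.1}$$
and the last maximum tends to zero if $\epsilon_j\to0$.

## A Proofs

### A.1 Two Auxiliary Lemmas

**Lemma A.1:** Let $\|\cdot\|_*$ be a continuous seminorm on $C(\mathcal X)$, and write $g_i=g_{Q_{f_i}}$. Suppose that an estimator based on $n$ observations satisfies $\|\widehat g-g_i\|_*\le a$ with probability at least $7/8$ under $Q_{f_i}$, for $i=0,\dots,N$. If
$$\frac1{N^2}\sum_{i,l=1}^N\Big[\exp\Big\{\frac{4n}3\int|f_i-f_0||f_l-f_0|\Big\}-1\Big]\le1,\tag{A.2}$$
then $\min_{i\ge1}\|g_i-g_0\|_*\le2a$. For $N=1$, (A.2) holds if $n\int(f_1-f_0)^2\le1/2$.

**Proof:** For one observation,
$$\int\frac{dQ_{f_i}\,dQ_{f_l}}{dQ_{f_0}}=1+\int\frac{(f_i-f_0)(f_l-f_0)}{1-f_0^2}.$$
Hence (A.2) bounds by one the $\chi^2$-divergence of $N^{-1}\sum_iQ_{f_i}^n$ from $Q_{f_0}^n$. Their total variation distance is then at most $1/2$. If the conclusion failed, the event $\{\|\widehat g-g_0\|_*\le a\}$ would have probability at least $7/8$ under $Q^n_{f_0}$ and at most $1/8$ under the mixture, a contradiction. The last claim follows from $e^{2/3}<2$. ∎

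**Lemma A.2:** Suppose that $\sqrt n(\widehat g-g_P)-U_{nK}$ is negligible, where
$$U_{nK}=n^{-1/2}\sum_{i\le n}\sum_{l\le L_K}\xi_l(W_i)\,e_l .$$
The scalars $\xi_l(W)$ are centered and bounded, and the functions $e_l$ lie in a compact subset of $C(\mathcal X)$. Both may depend on $P$ and $K$, but $L_K$, the bound and the compact set do not depend on $P$. Then $g_P$ is root-$n$ Gaussian.

**Proof:** Let $\mathcal N_{P,K}$ be the centered Gaussian law with the covariance of $U_{nK}$. The multivariate central limit theorem holds uniformly for bounded summands. Hence
$$\delta_K:=\limsup_n\sup_Pd_{BL}\big(\mathcal L_P(\sqrt n(\widehat g-g_P)),\mathcal N_{P,K}\big)\to0,$$
and $d_{BL}(\mathcal N_{P,K},\mathcal N_{P,K'})\le\delta_K+\delta_{K'}$. By Lemma B.3, $\mathcal N_{P,K}$ converges uniformly in $P$ to a law $\mathcal N_P$, which is centered Gaussian as a weak limit of such laws. For each $K$, the family $\{\mathcal N_{P,K}\}_P$ is totally bounded. So is $\{\mathcal N_P\}_P$, which is therefore uniformly tight. ∎

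### A.2 Proof for Section 3: Issues

Fix a smooth $\kappa:\mathbb R^d\to[0,1]$ with $\kappa(0)=1$ and support in $\{|x|\le1/2\}$. Put $b=C_1t^{1/h}$ and $\kappa_{t,x}=2t\,\kappa((\cdot-x)/b)$. If $C_1$ is large, then $u+\kappa_{t,x}\in\Lambda^h(B)$ for all $|u|\le1/4$ and all small $t$. Also, $\int\kappa_{t,x}^2\le Ct^{2+d/h}$.

**Proof of Proposition 1:** Suppose that $g$ is estimable at rate $a_n$. We apply Lemma A.1 with $N=1$.

(i) Join the constants $0$ and $1/4$ in $\lceil\sqrt n\rceil$ equal steps. This gives $0<\|g_{Q_{1/4}}\|\le Ca_n\sqrt n$.

(ii) Let $k=\lceil Cn^{h/(2h+d)}\rceil$ with $C$ large, and let $t=1/(8k)$. Comparing $u$ with $u+\kappa_{t,x}$ gives $|G(u+2t)-G(u)|\le Ca_n$. Summing over $u=0,2t,\dots,2(k-1)t$ gives $0<G(1/4)\le Ca_nk$.

(iii) Compare $1/4$ with a continuous function that vanishes at $x$ and equals $1/4$ outside a sufficiently small neighborhood of $x$. This gives $0<g_{Q_{1/4}}(x)\le Ca_n$. ∎

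### A.3 Proof for Section 4: Identification

**Proof of Theorem 4.1:** Define $\rho(W,u)=\psi^+\phi'(-u)-\psi^-\phi'(u)$. Then $\rho(W,0)=\psi^--\psi^+$, and $-H\le\partial_u\rho\le0$ for $|u|\le1$.

**Fixed point.** Let $Q$ be any law with weights in $[0,B]$, and write $Qf$ for $\mathbb E_Qf$. Set $c_{jz}=0$ when $Q\lambda_{jz}=0$. In the remaining coordinates, $L_Q$ is strictly convex and continuous on a compact product of intervals. It therefore has a unique minimizer, which defines $g_Q$. With $0/0=0$, let
$$q_{jz}(Q,g)=\frac{Q[\lambda_{jz}(X)\rho(W,g(X))]}{r_j\,Q\lambda_{jz}},\qquad T_Qg=\sum_jw_j\sum_zs(q_{jz}(Q,g))\,\lambda_{jz}.$$
The first-order condition in each coordinate is $c_{jz}=s(q_{jz}(Q,g_Q))$. Thus $g_Q=T_Qg_Q$. Moreover,
$$|q_{jz}(Q,g)-q_{jz}(Q,g')|\le H\|g-g'\|/r_j.\tag{A.3}$$
Since $\|s'\|\ge1/2$, Assumption 4.2 gives $\sum_jw_j/r_j\le1/(2H)$. Hence $T_Q$ maps the unit ball of $C(\mathcal X)$ into itself, and by (A.3) it is a contraction there with modulus $1/4$.

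**Sign.** Let $\mathcal K$ be the closed set of functions $g$ in the unit ball such that $g(x)$ lies between $0$ and $\tau_P(x)/(2H)$ for every $x$. For $g\in\mathcal K$, the conditional mean $\mathbb E[\rho(W,g(X))\mid X]$ lies between $\tau_P(X)/2$ and $\tau_P(X)$.

Suppose that $\lambda_{jz}(x)>0$, and write $q=q_{jz}(P,g)$. Because $\tau_P$ varies by at most $r_j$ on the support of $\lambda_{jz}$,
$$|q|\le\frac{|\tau_P(x)|}{r_j}+1,\qquad\text{and}\qquad q\operatorname{sign}\tau_P(x)\ge\frac12\Big(\frac{|\tau_P(x)|}{r_j}-1\Big)\ \text{ if }|\tau_P(x)|\ge r_j.\tag{A.4}$$
Thus $s(q)=0$ if $|\tau_P(x)|\le r_j$, and $s(q)$ never has the sign opposite to $\tau_P(x)$. It equals $\operatorname{sign}\tau_P(x)$ if $|\tau_P(x)|\ge9r_j$. In particular,
$$|T_Pg(x)|\le\sum_{j:\,r_j<|\tau_P(x)|}w_j\le\frac{|\tau_P(x)|}{2H}.$$
So $T_P\mathcal K\subset\mathcal K$, and the fixed point $g_P$ belongs to $\mathcal K$. Applying the same properties of $s(q)$ to $g=g_P$ gives the sign and the separation bound. ∎

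### A.4 Proofs for Section 5: Estimation and Inference

**Proof of Theorem 5.1:** Let $\mathcal Q_n$ be the set of laws $Q$ with weights in $[0,B]$ that satisfy two conditions.

(Q1) $Q\lambda_{jz}\ge(2N_j)^{-d}/(2B)$ for all $j\le J_n$ and all $z$.

(Q2) For each $x$, at most three levels $j\le J_n$ contain a $z$ with $\lambda_{jz}(x)>0$ and $|q_{jz}(Q,g_Q)|\in(7/4,17/4)$.

Every $P$ in the model satisfies (Q1) with twice the stated bound. It also satisfies (Q2) with the wider interval $(3/2,9/2)$. Indeed, by (A.4), a value in that interval requires $r_j/2<|\tau_P(x)|<10r_j$, which holds for at most three $j$.

We argue uniformly over $Q\in\mathcal Q_n$, with empirical law $Q_n$. Write $g=g_Q$, $\Delta=g_{Q_n}-g$, $\rho=\rho(W,g(X))$ and $q_{jz}=q_{jz}(Q,g)$.

**Step 1: Coefficients.** Whenever $Q_n\lambda_{jz}>0$,
$$q_{jz}(Q_n,g)-q_{jz}=\frac{Q_n[\lambda_{jz}(\rho-r_jq_{jz})]}{r_j\,Q_n\lambda_{jz}}.$$
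The summands in the numerator are centered and bounded, with variance at most $C\,Q\lambda_{jz}$. Level $j$ has at most $e^{Cj}$ splines. By (Q1) and (A.1), $nQ\lambda_{jz}/j\ge cn/(M_jr_j^2)\to\infty$ uniformly in $j\le J_n$.

Apply Bernstein's inequality with failure probability $e^{-uj}$ for each spline, where $u$ is a large constant, and take a union bound. With probability tending to one, $Q_n\lambda_{jz}\ge Q\lambda_{jz}/2$ for all $j\le J_n$ and all $z$. In addition,
$$\Xi_n:=\max_{j\le J_n}\max_z\sqrt{n/M_j}\,\big|q_{jz}(Q_n,g)-q_{jz}\big|=O_p(1).\tag{A.5}$$

**Step 2: Fine levels.** A superscript $>K$ or $\le K$ denotes the contribution of those levels. With probability tending to one, all differences in (A.5) are at most $1/4$. At each $x$, the values of $s$ at levels $j\le J_n$ then change at no more than three levels, by (Q2). Since $w_{j+1}\le w_j/3$, for every $K\ge0$,
$$\sqrt n\,\big\|(T_{Q_n}g-T_Qg)^{>K}\big\|\le3\|s'\|\,\Xi_n\,\epsilon_{K+1}+3\sqrt n\,w_{J_n+1}.\tag{A.6}$$
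Decompose
$$\Delta=(T_{Q_n}g_{Q_n}-T_{Q_n}g)+(T_{Q_n}g-T_Qg).$$
The contraction property and (A.6) with $K=0$ give $\|\Delta\|=O_p(n^{-1/2})$. By (A.3), the levels above $K$ contribute at most $H\|s'\|\,\|\Delta\|\sum_{j>K}w_j/r_j$ to the first bracket. Together with (A.6), this shows that $\sqrt n\Delta^{>K}$ is negligible.

**Step 3: Coarse levels.** For fixed $(j,z)$,
$$(Q_n-Q)[\lambda_{jz}\,\partial_u\rho\,\Delta]=o_p(n^{-1/2}).$$
To see this, split $\Delta$ at a level $K'$. The part $\Delta^{\le K'}$ is $O_p(n^{-1/2})$ and lies in a fixed finite-dimensional space, so the law of large numbers applies to it. Step 2 controls the other part as $K'\to\infty$.

A Taylor expansion, using the uniform continuity of $\phi''$ on $[-1,1]$, now gives
$$q_{jz}(Q_n,g_{Q_n})-q_{jz}=\frac{Q_n[\lambda_{jz}(\rho-r_jq_{jz})]+Q[\lambda_{jz}\,\partial_u\rho\,\Delta]}{r_j\,Q\lambda_{jz}}+o_p(n^{-1/2}).$$
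Put $a_{jz}=w_js'(q_{jz})/(r_jQ\lambda_{jz})$, and define
$$Z_{nK}=\sum_{j\le K}\sum_za_{jz}\sqrt n\,Q_n[\lambda_{jz}(\rho-r_jq_{jz})]\,\lambda_{jz},\qquad D_Kf=\sum_{j\le K}\sum_za_{jz}\,Q[\lambda_{jz}\,\partial_u\rho\,f]\,\lambda_{jz}.$$
Then $\sqrt n\Delta^{\le K}=Z_{nK}+D_K\sqrt n\Delta+o_p(1)$, and $D_K$ has operator norm at most $1/4$. Hence $\sqrt n\Delta-(I-D_K)^{-1}Z_{nK}$ is negligible.

The functions $(I-D_K)^{-1}\lambda_{jz}$ with $j\le K$ are bounded and lie in the span of the splines of the first $K$ levels. Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.2:** (i) By (A.3), (A.5) and $r_j^{-2}\le M_j$,
$$\max_{j\le J_n}\max_z|q_{jz}(P_n,\widehat g)-q_{jz}(P,g_P)|=o_p(1).$$
Together with Step 1, this shows that $P_n\in\mathcal Q_n$ with probability tending to one. Steps 1–3 then apply conditionally on the data with $Q=P_n$. They approximate the bootstrap law by $\mathcal N_{P_n,K}$, with an error that vanishes as $n\to\infty$ and then $K\to\infty$.

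For fixed $K$, the covariance of $\mathcal N_{Q,K}$ is a uniformly continuous function of finitely many moments. These are $Q[\lambda\lambda'\rho^k]$ for $k=0,1,2$ and $Q[\lambda\lambda'\partial_u\rho]$, where $\lambda$ and $\lambda'$ are splines of level at most $K$. The moments under $P_n$ converge to those under $P$, because $\|\widehat g-g_P\|=o_p(1)$. Thus $d_{BL}(\mathcal N_{P_n,K},\mathcal N_{P,K})=o_p(1)$. Letting $K\to\infty$ proves (i).

(ii) Fix $\varepsilon\in(0,\iota)$. By (i) and Theorem 5.1, with probability tending to one, the bootstrap and true laws of the supremum statistic are within Lévy distance $\varepsilon$. On this event, $\widehat{cv}+\iota$ is at least the true $(1-\alpha-\varepsilon)$-quantile. This proves the first claim, since $\varepsilon$ is arbitrary. For the second, the limit distribution function is continuous by Lemma B.3, so both distribution functions converge to it uniformly.

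(iii) Both $\widehat{cv}$ and $\sqrt n\|\widehat g-g_P\|$ are $O_p(1)$, while $|g_P(x)|\ge w_{j_n}$ at the points in question. ∎

### A.5 Proofs for Section 6: The Price of the Root-$n$ Rate

**Proof of Theorem 6.1:** We treat the superscript $+$ and omit it. The other sign is symmetric.

**Identification.** Let $j\ge j_0$. Assumption 6.1 gives $p_j(x)\le1/4$ if $\tau_P(x)\le r_j$, and $p_j(x)\ge3/4$ if $\tau_P(x)\ge3r_j$. Since $r_j=3r_{j+1}$,
$$p_j(x)>1/4\ \Longrightarrow\ p_{j+1}(x)\ge3/4.\tag{A.7}$$
In particular, $\zeta(p_j)>0$ implies $\zeta(p_{j+1})=1$. Therefore, for $j_0\le K\le J\le\infty$ with $K$ finite,
$$F_J(p)=F_K(p)+\sum_{K<j\le J}(w_j-w_{j+1})\zeta(p_j).\tag{A.8}$$
The series converges uniformly, so $g_P$ is continuous. If $\tau_P(x)\le0$, every product in $F_\infty(p(x))$ vanishes. If $\tau_P(x)\ge3r_j$, every product with $i\ge j$ equals one, so $F_\infty(p(x))\ge w_j$. This proves the first claim.

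**Concentration.** Let $k=\lfloor n/m_j\rfloor\ge n/(2m_j)$. By Lemma B.2, $\widehat p_j$ is an average of means of $k$ independent terms. Jensen's inequality and Lemma B.1 give, for $\theta>0$,
$$\mathbb E\exp\{\theta\|\widehat p_j-p_j\|\}\le\exp\{C\theta\sqrt{V_j/k}+\theta^2/(8k)\}.$$
Thus $\|\widehat p_j-p_j\|\le C\sqrt{m_j(V_j+u+2\log j)/n}$, except with probability $j^{-2}e^{-u}$. A union bound shows that
$$\Xi_n:=\max_\pm\max_{j\le J_n}\sqrt{n/M_j}\,\|\widehat p_j^{\,\pm}-p_j^\pm\|$$
is $O_p(1)$, and that $\mathbb P(\Xi_n>C_0)\le1/8$ for a universal $C_0$.

**Expansion.** Let $E_n$ be the event that $\|\widehat p_j^{\,\pm}-p_j^\pm\|\le1/12$ for all $j\le J_n$. On $E_n$, (A.7) shows that $\zeta(\widehat p_j)>0$ implies $\zeta(\widehat p_{j+1})=1$ for $j_0\le j<J_n$. So (A.8) holds for $\widehat p$ with $J=J_n$.

Also, $\zeta(\widehat p_j(x))=\zeta(p_j(x))$ unless $p_j(x)\in(1/4,3/4)$. By (A.7), this exception occurs for at most one $j\ge j_0$. Hence, on $E_n$ and for $j_0\le K\le J_n$,
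$$\sqrt n\,\big\|F_{J_n}(\widehat p)-F_\infty(p)-\{F_K(\widehat p)-F_K(p)\}\big\|\le\|\zeta'\|\,\Xi_n\sup_{j>K}\epsilon_j+\sqrt n\,w_{J_n+1}.\tag{A.9}$$

If $\sup_j\epsilon_j\le(12C_0)^{-2}$, then $\Xi_n\le C_0$ implies $E_n$. Root-$n$ estimability follows from (A.1), (A.9) with $K=j_0$, and the Lipschitz continuity of $F_{j_0}$.

If $\epsilon_j\to0$, then $\mathbb P(E_n)\to1$ and the right side of (A.9) is negligible. For fixed $K$, a Taylor expansion and Lemma B.2 give
$$\sqrt n\{F_K(\widehat p)-F_K(p)\}=n^{-1/2}\sum_i\sum_{j\le K}\sum_z\xi_{jz}(W_i)\,\partial_jF_K(p(\cdot))\,\lambda_{jz}+o_p(1).$$
The functions $\partial_jF_K(p(\cdot))\lambda_{jz}$ are bounded and Lipschitz uniformly in $P$, so Lemma A.2 applies. ∎

**Proof of Theorem 6.2:**

**Pilot estimators.** Let $\nu=2+d/h$ in Examples I and II, and $\nu=3$ in Example III. There is an estimator from $m$ observations, not depending on $B$, such that for all large $m$,
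$$\sup_{P,z}\mathbb P\big(|\widetilde\tau(z)-\tau_P(z)|>Cm^{-1/\nu}\big)\le1/4.\tag{A.10}$$
These are the rates of Stone (1980) and Kim and Pollard (1990). We verify their uniformity.

In Examples I and II, fit a polynomial of degree $\lceil h\rceil-1$ by least squares on a cube in $\mathcal X$ of side $b=m^{-1/(2h+d)}$ that contains $z$. In Example II, do this in each treatment arm. In rescaled coordinates, the Gram matrix divided by $mb^d$ has a mean with eigenvalues bounded away from zero and infinity. Its entries have variance $O(1/(mb^d))$. With probability tending to one, the conditional bias is therefore $O(b^h)$ and the conditional variance is $O(1/(mb^d))$, which gives (A.10).

In Example III, use the maximum score estimator $\widetilde\gamma$. The population score at $\gamma_1$ is below its maximum by at least
$$\frac1{2B^2}\int\{(\gamma_1-\gamma)'(1,u)\}^2du\ge c|\gamma_1-\gamma|^2 .$$
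The score differences with $|\gamma_1-\gamma|\le\varepsilon$ form a VC-subgraph class, with an envelope of squared $L_2$ norm at most $C\varepsilon$. Lemma B.1 and Markov's inequality give $\mathbb P(\varepsilon/2<|\widetilde\gamma-\gamma|\le\varepsilon)\le C(m\varepsilon^3)^{-1/2}$. Summing over dyadic shells proves (A.10).

**Sufficiency.** Use grids with mesh of order $(r_j/j)^{1/\min(h,1)}$, taking $h=1$ in Example III. Let $m_j=\lceil\ell_jr_j^{-\nu}\rceil$. By (A.10), Assumption 6.1 holds if $\ell_j$ is a large constant. It holds for every $B$ if $\ell_j\to\infty$.

In Examples I and II, counting grid points allows $V_j\asymp j$. In Example III, each $I^\pm_{jz}$ indicates that $\widetilde\gamma$ lies in a half-space, so we may take $V_j=d+1$. In all cases, $M_j\asymp\ell_j/\omega^*(9r_j)^2$ for large $j$.

Set $w_j=c_0\,\omega(9r_j)$ with $c_0$ small. Then, for large $j$,
$$\epsilon_j\asymp c_0\sqrt{\ell_j}\ \omega(9r_j)/\omega^*(9r_j).$$
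For (i), take $\ell_j$ constant. For (ii), take $\ell_j=\omega^*(9r_j)/\omega(9r_j)$ for large $j$, so that $\ell_j\to\infty$ and $\epsilon_j\to0$. Theorem 6.1 applies in both cases. If $3r_j\le t<9r_j$ and $j\ge j_0$, then $\omega_g(t)\ge w_j\ge c_0\omega(t)$. Thus $g_P/c_0$ has the required properties.

**Necessity: a reduction.** Let $\|f\|_\delta=\sup_{|x-y|\le\delta}|f(x)-f(y)|$, and consider the condition
$$\sup_P\mathbb P\big(\|\widehat g-g_P\|_\delta>\eta/\sqrt n\big)\le1/8\quad\text{for all large }n.\tag{A.11}$$
Root-$n$ estimability gives (A.11) for $\delta=1$ and some $\eta$. A root-$n$ Gaussian representative is root-$n$ estimable. By uniform tightness and the Arzelà–Ascoli theorem, it also satisfies (A.11) for every $\eta>0$ with some $\delta>0$. It therefore suffices to show that root-$n$ estimability and (A.11) imply
$$\limsup_{t\downarrow0}\omega(t)/\omega^*(t)\le C\eta,\tag{A.12}$$
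with $C$ independent of $\eta$ and $\delta$.

**Necessity in Examples I and II.** Take $f_0\equiv-t$, with $t$ so small that $b=C_1t^{1/h}\le\delta$. Choose $N\asymp b^{-d}$ disjoint pairs of adjacent cubes of side $b$. Label their centers $(x_i,y_i)$ so that $g_0(x_i)\le g_0(y_i)$.

Let $f_i=-t+\kappa_{t,x_i}$. Then $f_i(x_i)=t$ and $f_i(y_i)=-t$, so $\|g_i-g_0\|_\delta\ge2\omega(t)$. The bumps have disjoint interiors, so the left side of (A.2) is at most $N^{-1}\exp(Cnt^{2+d/h})$. This is at most one for $n=\lfloor c\,t^{-2-d/h}\log(1/t)\rfloor$. Lemma A.1 gives $\omega(t)\le\eta/\sqrt n$, which proves (A.12).

**Necessity in Example III.**

*Step 1: A family with nested scales.* Let $t_j=4^{-j}$. Fix $k\ge2$ so large that $t_k\le\delta$ and the hypotheses on $\omega$ hold on $(0,t_k]$. For a large integer $K$, let $\mathcal I=\{k+1,\dots,k+K\}$.

Put $\varphi(u)=\min\{1,(2-|u|/2)_+\}$. For $v\in[0,1]^{\mathcal I}$, define
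$$\theta_j=\frac12+\sum_{i\in\mathcal I,\,i\le j}v_it_i,\qquad\theta(v)=\theta_{k+K},\qquad f_v(y)=y-\frac12-\sum_{j\in\mathcal I}v_jt_j\,\varphi\Big(\frac{y-\theta_{j-1}}{t_j}\Big).$$
The support of the $(j+1)$th summand lies in the interval $|y-\theta_{j-1}|\le2t_j$, on which the $j$th summand is constant. Hence $f_v$ increases from $-1/2$ to $1/2$ on $[0,1]$, with slope in $[1/2,3/2]$. Since $|\theta(v)-\theta_{j-1}|\le4t_j/3$,
$$f_v(y)=y-\theta(v)\qquad\text{for }|y-\theta(v)|\le2t_{k+K}/3.\tag{A.13}$$
Viewing $f_v$ as a function of $x_d$, the law $Q_{f_v}$ belongs to Example III with index $x_d-\theta(v)$. Write $g_v$ for its representative, and $g_v(y)$ for the value at $(0,\dots,0,y)$.

*Step 2: Most increments are small.* Let $\varsigma^2=\log K/(96n)$ and $\beta_i=1/\lceil t_i^{3/2}/\varsigma\rceil$. Consider the lattice $\prod_i\{0,\beta_i,\dots,1-\beta_i\}$. For $v$ in this lattice, let $v^i$ be $v$ with its $i$th coordinate increased by $\beta_i$.

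This move changes the $i$th summand by at most $\beta_it_i$. It translates the sum of the later summands, which is $1/2$-Lipschitz, by $\beta_it_i$. Thus $|f_{v^i}-f_v|\le\frac32\beta_it_i$, and the difference is supported on an interval of length $8t_i$. It follows that
$$\frac{4n}3\int|f_{v^i}-f_v||f_{v^l}-f_v|\le24\,n\varsigma^2\,2^{-|i-l|}=2^{-|i-l|}\,\frac{\log K}4.$$
By convexity of the exponential, the left side of (A.2) for a set $S\subset\mathcal I$ of directions is at most $3K^{1/4}/|S|$. By Lemma A.1, fewer than $3K^{1/4}$ directions can satisfy $\|g_{v^i}-g_v\|_\delta>2\eta/\sqrt n$.

For each such direction, split the move into $\lceil\sqrt{\log K}\rceil$ equal parts. Each part satisfies (A.2) with $N=1$. Consequently, for large $K$ and all large $n$,
$$\sum_{i\in\mathcal I}\|g_{v^i}-g_v\|_\delta\le\frac{2\eta}{\sqrt n}\Big(K+3K^{1/4}\lceil\sqrt{\log K}\rceil\Big)\le\frac{3\eta K}{\sqrt n}.\tag{A.14}$$

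*Step 3: From oscillations to values.* Keep $K$ fixed, and let $e=\beta_it_i\asymp n^{-1/2}$. Define $\bar f=f_{v^i}+e\,\varphi((\cdot-\theta(v^i))/e)$. By (A.13), for large $n$, this function has slope in $[1/2,3/2]$ and vanishes at $\theta(v^i)-e=\theta(v)$. So $Q_{\bar f}$ belongs to the model, and its representative vanishes at $\theta(v)$.

We have $\int(\bar f-f_{v^i})^2\le8e^3$. Apply Lemma A.1 with the supremum norm and sample size $\lfloor e^{-3}/16\rfloor$ to obtain $|g_{v^i}(\theta(v))|=O(n^{-3/4})$, uniformly in $v$ and $i$.

The interval $\Sigma=[1/2,1/2+t_k]$ contains every $\theta(v)$ and has length at most $\delta$. Since $g_v(\theta(v))=0$,
$$\sup_\Sigma|g_{v^i}-g_v|\le\|g_{v^i}-g_v\|_\delta+O(n^{-3/4}).\tag{A.15}$$

*Step 4: Averaging.* Fix all coordinates except the $i$th, and let $y$ be the value of $\theta(v)$ at $v_i=1$. As $v_i$ moves from $0$ to $1$, $g_v(y)$ moves from at least $\omega(t_i)$ to zero. This takes $1/\beta_i$ steps. The lattice average of $\sup_\Sigma|g_{v^i}-g_v|$ is therefore at least $\beta_i\omega(t_i)$.

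Average (A.14) over the lattice, use (A.15), multiply by $\sqrt n$, and let $n\to\infty$. This gives
$$\sqrt{\frac{\log K}{96}}\ \sum_{i\in\mathcal I}\frac{\omega(t_i)}{t_i^{3/2}}\le3\eta K.$$
By monotonicity, $\omega(t)/t^{3/2}\le30\eta/\sqrt{\log K}$ for $t_{k+K+1}<t\le t_{k+K}$. On this interval, $\log K\sim\log\log(1/t)$ as $K\to\infty$. This proves (A.12). ∎

**Proof of Theorem 6.3:** Given (b), the rule $\widehat\sigma_n=\operatorname{sign}(\widehat g)\,\mathbf 1\{|\widehat g|>C/\sqrt n\}$ satisfies (a) with the constant $4C^2+1$.

Suppose that (a) holds, with $C\ge1$. Let $D=2^{11}$ and $m_j=D^j$. Set $I_1^\pm=\mathbf 1\{\widehat\sigma_{m_1}=\pm1\}$. Recursively, let $I^\pm_{j+1}$ indicate that either $\widehat\sigma_{m_{j+1}}=\pm1$, or the mean of $I_j^\pm$ over $D$ disjoint blocks exceeds $7/32$. Write $p_j^\pm=\mathbb EI_j^\pm$.

By Hoeffding's inequality, a block mean deviates from its expectation by $1/32$ in a given direction with probability at most $e^{-4}<1/16$. If $\pm\sigma_P\le0$, induction gives $p_j^\pm\le3/16$ for all $j$. The same inequality gives (A.7) for all $j\ge1$. If $\sigma_P=\pm1$, then $p_j^\pm\ge3/4$ once $m_j\ge CN(P)$.

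Define $g_P$ as in Section 6.1 with $w_j=m_j^{-1/2}$. It has sign $\sigma_P$, and $|g_P|\ge(DCN(P))^{-1/2}$ when $\sigma_P\ne0$. Define $\widehat g$ from the $J\ge0$ levels with $m_{j+1}\le n$, so that $w_{J+1}\le\sqrt{D/n}$.

By Lemma B.2 and Chebyshev's inequality, all of $|\widehat p_j^{\,\pm}-p_j^\pm|$ for $j\le J$ are at most $1/12$, except with probability $72\sum_{j\le J}m_j/n<1/16$. On this event, the argument for (A.9) gives
$$|\widehat g-g_P|\le\|\zeta'\|\,w_j|\widehat p_j-p_j|+w_{J+1},$$
where $j\le J$ is the only level, if any, with $p_j\in(1/4,3/4)$. This level is nonrandom, and $\operatorname{Var}(w_j\widehat p_j)\le1/(4n)$. Hence $w_j|\widehat p_j-p_j|\le2/\sqrt n$, except with probability $1/16$. Rescaling $g_P$ gives (b). ∎

## B Auxiliary Results from the Literature

**Lemma B.1** (Vershynin, 2018, Theorem 8.3.23; McDiarmid, 1989; van der Vaart and Wellner, 1996, Theorem 2.14.1)**:** Let $S=\sup_{f\in\mathcal F}|P_kf-Pf|$ for $k$ i.i.d. observations. If $\mathcal F$ is a finite class of indicators with VC dimension at most $V$, where $V\ge1$, then $\mathbb ES\le C\sqrt{V/k}$ for a universal $C$, and $\mathbb Ee^{\theta(S-\mathbb ES)}\le e^{\theta^2/(8k)}$. If $\mathcal F$ is a measurable VC-subgraph class with envelope $F$, then $\mathbb ES\le C\|F\|_{P,2}/\sqrt k$, where $C$ depends only on the VC index.

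**Lemma B.2** (Hoeffding, 1948, 1963)**:** Let $U$ be the average of an indicator kernel of order $m\le n$ over all ordered subsamples. Then $U$ is the average, over permutations of the sample, of the mean of the kernel on $\lfloor n/m\rfloor$ disjoint blocks. Its variance is at most $m/(4n)$. Moreover, $U-\mathbb EU=n^{-1}\sum_i\xi(W_i)+e$, where $\mathbb E\xi=0$, $|\xi|\le m$ and $\mathbb Ee^2\le m^2/n^2$.

**Lemma B.3** (Dudley, 2002, Sections 11.3 and 11.5; Tsirelson, 1975)**:** The laws on $C(\mathcal X)$ form a complete metric space under $d_{BL}$, which metrizes weak convergence. A family of laws is totally bounded if and only if it is uniformly tight. Under a centered Gaussian law on $C(\mathcal X)$ that is not a point mass, the norm has a continuous distribution function.
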